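# A Short Proof of Posterior Consistency for Split-and-Merge Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The split-and-merge (SaM) method of Liang and Song rests on a posterior consistency theorem for sparse Gaussian regression with random predictors, unknown variance and a conjugate prior on models of capped size. We give a short proof of this theorem under the same growth conditions, with no tests, sieves or covering numbers. One argument covers bounded predictors under weak sparsity and unbounded predictors under strict sparsity. In the second case, bounded second moments suffice for the exponential bound that was stated under a sub-Gaussian condition. We also prove the companion results on sure screening and on fixed misspecified subsets. Sure screening requires a small correction to the identifiability condition, and we show that it fails without one.

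## 1. The problem

We observe $n$ independent copies $D_n$ of a pair $(x,y)\in\mathbb R^{P_n}\times\mathbb R$. In matrix form,
$$\mathbf y=X\beta^*+\sigma_*z,\qquad z\sim N_n(0,I)\ \text{independent of }X, \tag{1}$$
where $\sigma_*>0$ is fixed. For $\theta=(\beta,\sigma)$, let $f_\theta$ be the $N(x^T\beta,\sigma^2)$ density of $y$ given $x$, and let $f^*$ be the true density. The Hellinger distance is given by
$$d(f,g)^2=E_x\int(\sqrt f-\sqrt g)^2\,dy .$$

The main theorem of Liang (2014), stated there as Theorems 1 and 2, gives conditions under which, for some $c_1>0$ and all large $n$,
$$P^*\big\{\pi[d(f,f^*)>\epsilon_n\mid D_n]>e^{-c_1n\epsilon_n^2}\big\}<e^{-c_1n\epsilon_n^2}. \tag{2}$$

Our aim is an elementary proof of (2). We follow the statements in Liang's talk, which contains no proofs. We have not seen the proofs in the journal version (Song and Liang, 2015).

## 2. Earlier Approaches

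- **Entropy and tests** (Ghosal, Ghosh and van der Vaart, 2000). One truncates the parameter space, covers the truncated set, tests against each piece, and bounds the prior mass outside the set and near the truth. The closest earlier theorem, due to Jiang (2007), is proved within this framework.
- **Explicit Gaussian tests.** For fixed designs, Song and Liang (2023) and Jiang and Sun (2019) construct tests under eigenvalue conditions. Jeong (2025) treats unknown variance by a four-case local test, a covering and a sieve.
- **Fractional posteriors** (Walker and Hjort, 2001; Bhattacharya, Pati and Yang, 2019). Raising the likelihood to a power below one removes the need for tests, but changes the posterior.
- **The square-root bound** (Walker and Hjort, 2001). For a likelihood ratio $L$, the inequality $L\le(\sup L)^{1/2}L^{1/2}$ gives consistency of the ordinary posterior when the maximized likelihood can be controlled.

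We use the last device, which is Walker and Hjort's, at the scale $n\epsilon_n^2$. In model (1), $\sup L$ is controlled by projections of the noise, whatever the design. The chi-square union bound that does this is familiar from model selection (e.g. Chen and Chen, 2008). The denominator of the posterior reduces to a Gaussian integral, and the size of the predictors enters through the mean of one determinant.

The proof of (2) is complete at the end of Section 6. Sections 7–9 treat the companion results.

## 3. Sparsity Assumption

Write $a_n\prec b_n$, or $b_n\succ a_n$, when $a_n/b_n\to0$. As in the talk, $P_n\succ n^\alpha$ for some $\alpha>0$. Let $\mathbf t=\{j:\beta_j^*\ne0\}$.

- *Weak sparsity:* $\sum_j|\beta_j^*|$ is bounded in $n$.
- *Strict sparsity:* in addition, $|\mathbf t|$ is bounded in $n$.

For a fixed sequence of coefficients these are the talk's two assumptions. Put
$$\Delta(r)=\min_{|\xi|=r}\sum_{j\notin\xi}|\beta_j^*|.$$

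## 4. Prior Specification

Fix integers $1\le r_n\le\bar r_n<P_n$. A *model* is a set $\xi\subset\{1,\dots,P_n\}$ with $|\xi|\le\bar r_n$, so there are at most $(1+P_n)^{\bar r_n}$ models. Their prior weights are
$$\pi(\xi)\propto\lambda_n^{|\xi|}(1-\lambda_n)^{P_n-|\xi|},\qquad\lambda_n=r_n/P_n .$$
Given $\xi$, the parameter $\theta$ has the law $\pi_\xi$ defined by
$$\sigma^2\sim IG(a_0,b_0),\qquad \beta_\xi\mid\sigma^2\sim N(0,\sigma^2V_\xi),\qquad\beta_j=0\ \ (j\notin\xi).$$
Here $a_0,b_0>0$ are fixed and $V_\xi$ is nonrandom and positive definite. Following Jiang (2007), put
$$B(r_n)=\max_{|\xi|=r_n}\|V_\xi^{-1}\|,\qquad\tilde B_n=\max_{|\xi|\le\bar r_n}\|V_\xi\|,$$
where the norm of a matrix is its operator norm.

## 5. The Posterior

Let $L(\theta)$ be the likelihood ratio of $f_\theta$ to $f^*$ on $D_n$, and let $A=\{\theta:d(f_\theta,f^*)>\epsilon_n\}$. Define
$$J=\sum_\xi\int_AL^{1/2}\,d\pi_\xi,\qquad S=\sup_{|\operatorname{supp}\beta|\le\bar r_n,\ \sigma>0}L(\theta),\qquad m_\xi=\int L\,d\pi_\xi .$$
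Bayes' formula and $L\le S^{1/2}L^{1/2}$ give, for any model $\xi_0$,
$$\pi(A\mid D_n)=\frac{\sum_\xi\pi(\xi)\int_AL\,d\pi_\xi}{\sum_\xi\pi(\xi)m_\xi}\le\frac{S^{1/2}J}{\pi(\xi_0)\,m_{\xi_0}}. \tag{3}$$
It remains to bound the three random quantities on the right.

## 6. Posterior Consistency for Correctly Specified Models

Throughout, $\epsilon_n\in(0,1]$ and $N=n\epsilon_n^2$.

**Theorem 1 (Posterior consistency).** *Suppose that*
$$\bar r_n\ln P_n\prec N,\qquad\bar r_n\ln(N\tilde B_n)\prec N,\qquad B(r_n)\prec N, \tag{4}$$
*and that one of the following holds:*

*(a) $|x_j|\le1$ for all $j$, $\beta^*$ is weakly sparse, and $\Delta(r_n)\prec\epsilon_n$;*

*(b) $Ex_j^2\le M$ for all $j$ and a constant $M$, $\beta^*$ is strictly sparse, and $r_n\ge|\mathbf t|$ for large $n$.*

*Then, for all large $n$,*
$$P^*\big\{\pi(A\mid D_n)>e^{-0.45N}\big\}<e^{-N/1000}.$$
*In particular, (2) holds with $c_1=1/1000$.*

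Case (a) contains Theorem 1 of the talk. Applied to a single predictor, the talk's tail conditions $(A_1)$ and $(A_2)$ bound $E\exp(\delta^2x_j^2)$ and $\delta^2Ex_j^2$, respectively, by a constant. Either gives bounded second moments. Hence case (b) contains the talk's Theorem 2, where $r_n\to\infty$. It also strengthens the talk's display (14), which asserts only convergence to zero under $(A_2)$.

Conditions (4) imply $N\to\infty$. Since $\ln n=O(\ln P_n)$, they also imply
$$\bar r_n\ln\{nP_n(1+\tilde B_n)\}\prec N. \tag{5}$$
In particular, there are $e^{o(N)}$ models.

**Lemma.** *Assume (5) and $Ex_j^2\le M$ for all $j$. Let $\xi_0$ be a nonrandom model and $\beta^\circ$ a nonrandom vector supported on it, with*
$$\operatorname{ess\,sup}|x^T(\beta^*-\beta^\circ)|\prec\epsilon_n,\qquad(\beta^\circ_{\xi_0})^TV_{\xi_0}^{-1}\beta^\circ_{\xi_0}\prec N. \tag{6}$$
*Fix $\eta\in(0,1/100]$ and put $u=\eta N$. For large $n$, with probability greater than $1-e^{-u/10}$,*
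$$J\le e^{u-N/2},\qquad S\le e^{2u},\qquad m_{\xi_0}\ge e^{-2u}.$$

**Proof.** *Step 1: the bound on $J$.* For $\theta\in A$, independence gives
$$EL(\theta)^{1/2}=\{1-d(f_\theta,f^*)^2/2\}^n\le e^{-N/2}.$$
By Fubini's theorem, $EJ\le e^{-N/2+o(N)}$. By Markov's inequality, the bound on $J$ fails with probability at most $e^{-u+o(N)}$.

*Step 2: the bound on $S$.* Let $H_\xi$ be the orthogonal projection onto the span of $X\beta^*$ and the columns of $X_\xi$. Given $X$, the variable $\|H_\xi z\|^2$ is chi-square with at most $\bar r_n+1$ degrees of freedom. For $|a|\le1/4$,
$$Ee^{a\chi_k^2}=(1-2a)^{-k/2}\le e^{k(a+2a^2)}.$$
Apply Markov's inequality to each $\|H_\xi z\|^2$ with $a=1/4$, and to $\|z\|^2$ with $a=\pm\frac14\sqrt{u/n}$. Except with probability at most $e^{-u/4+o(N)}+2e^{-u/8}$, we obtain
$$\max_\xi\|H_\xi z\|^2\le u,\qquad\big|\|z\|^2-n\big|\le\sqrt{nu}. \tag{7}$$

Assume (7) from now on. Let $\beta$ be supported on a model $\xi$, and put $\rho=\sigma_*^2/\sigma^2$ and $v=\|(I-H_\xi)z\|^2/n$. Since $u/n\le1/100$, we have $|v-1|\le1.1\sqrt{u/n}\le0.11$. The vector $X(\beta^*-\beta)$ lies in the range of $H_\xi$, so
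$$\begin{aligned}
2\ln L(\theta)&=\|z\|^2+n\ln\rho-\rho\,\|z+X(\beta^*-\beta)/\sigma_*\|^2\\
&\le u+n(v+\ln\rho-\rho v)\\
&\le u+n(v-1-\ln v)\ \le\ u+n(v-1)^2/v\ \le\ 4u .
\end{aligned}$$
In the last line we maximized at $\rho=1/v$ and used $\ln v\ge1-1/v$. Thus $S\le e^{2u}$.

*Step 3: the bound on $m_{\xi_0}$.* Put $G=X_{\xi_0}V_{\xi_0}X_{\xi_0}^T$. Integrating $\beta$ out of the likelihood leaves the $N_n(0,\sigma^2(I+G))$ density at $\mathbf y$. For $\sigma_*^2\le\sigma^2\le(1+1/n)\sigma_*^2$, this density is at least $e^{-1/2}$ times its value at $\sigma=\sigma_*$. That interval has prior mass of order $1/n$. So, for a constant $c>0$,
$$m_{\xi_0}\ge\frac cn\det(I+G)^{-1/2}\exp\Big\{\frac{\|z\|^2}2-\frac{\mathbf y^T(I+G)^{-1}\mathbf y}{2\sigma_*^2}\Big\}. \tag{8}$$

Completing the square gives the ridge identity
$$\mathbf y^T(I+G)^{-1}\mathbf y=\min_b\big\{\|\mathbf y-X_{\xi_0}b\|^2+b^TV_{\xi_0}^{-1}b\big\}.$$
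Take $b=\beta^\circ_{\xi_0}$ and put $w=X(\beta^*-\beta^\circ)/\sigma_*$. By (6), $\|w\|^2=o(N)$. By (7), $2w^Tz=2w^TH_{\xi_0}z\le\|w\|^2+u$. Therefore
$$\sigma_*^{-2}\,\mathbf y^T(I+G)^{-1}\mathbf y\le\|z+w\|^2+o(N)\le\|z\|^2+u+o(N).$$

Next, $\det(I+G)$ is the sum of the principal minors of $G$, and those of order above $\bar r_n$ vanish. By Hadamard's inequality, each minor is at most the product of its diagonal entries. The entries $G_{ii}$ are independent, with means at most $\mu=M\bar r_n\tilde B_n$. Hence, by (5),
$$E\det(I+G)\le\sum_{k=0}^{\bar r_n}(n\mu)^k\le(1+n\mu)^{\bar r_n}=e^{o(N)}.$$
So $\det(I+G)\le e^u$ except with probability at most $e^{-u+o(N)}$. Then (8) gives $m_{\xi_0}\ge e^{-u-o(N)}\ge e^{-2u}$.

The exceptional probabilities in the three steps sum to less than $e^{-u/10}$ for large $n$. ∎

**Proof of Theorem 1.** Let $\xi_0$ index the $r_n$ largest values of $|\beta_j^*|$. Let $\beta^\circ$ equal $\beta^*$ on $\xi_0$ and vanish elsewhere. Then $|x^T(\beta^*-\beta^\circ)|$ is at most $\Delta(r_n)$ in case (a) and is zero in case (b). The quadratic form in (6) is at most $B(r_n)(\sum_j|\beta_j^*|)^2\prec N$. So the Lemma applies, and we take $\eta=1/100$.

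The normalizing constant of the model prior is at most one, and
$$(1-\lambda_n)^{P_n-r_n}=\Big(1+\frac{r_n}{P_n-r_n}\Big)^{-(P_n-r_n)}\ge e^{-r_n}.$$
Thus $\pi(\xi_0)\ge(eP_n)^{-r_n}\ge e^{-u}$ for large $n$. On the event of the Lemma, (3) gives
$$\pi(A\mid D_n)\le e^{5u-N/2}=e^{-0.45N}.\qquad∎$$

The event of the Lemma does not involve the weights $\pi(\xi)$. On that event, *every* probability distribution on models with $\pi(\xi_0)\ge e^{-u}$, even one chosen from the data, satisfies
$$\pi(A\mid D_n)\le e^{5u-N/2},\qquad\pi(\xi_0\mid D_n)\ge\frac{\pi(\xi_0)m_{\xi_0}}S\ge e^{-5u}. \tag{9}$$

## 7. Identifiability Condition

**(B)** Call $x_k$ *identifiable* if there is a positive sequence $\delta_n\succ\epsilon_n^2$ such that, for every model $\xi$ and all real $b_j$,
$$Ee^{-W^2}\le1-\delta_n,\qquad\text{where }W=x_k+\sum_{j\in(\xi\cup\mathbf t)\setminus\{k\}}b_jx_j .$$

The talk's condition $(B_1)$ allows $\bar r_n$ other predictors in this sum. We allow $\bar r_n$ in addition to the other true predictors. The example below shows why a correction is needed. With this correction, the next result contains both parts of the talk's Theorem 3.

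**Theorem 2 (Sure screening).** *Assume the conditions of Theorem 1(b). Let $x_k$ be identifiable in the sense of (B), with $|\beta_k^*|$ bounded away from zero, as any fixed nonzero coefficient is. Then, for large $n$,*
$$P^*\big\{\pi[k\in\xi\mid D_n]<1-e^{-0.45N}\big\}<e^{-N/1000}.$$

**Proof.** By Theorem 1, it suffices to show that $\{\theta:\beta_k=0\}\subset A$ for large $n$. A Gaussian integral gives
$$1-\frac{d(f_\theta,f^*)^2}2=\Big(\frac{2\sigma\sigma_*}{\sigma^2+\sigma_*^2}\Big)^{1/2}E\exp\Big\{-\frac{(x^T(\beta^*-\beta))^2}{4(\sigma^2+\sigma_*^2)}\Big\}.$$
Here, as everywhere under the prior, $\beta$ is supported on a model. Both factors are at most one.

If $\sigma>2\sigma_*$, the first factor is below $0.9$, so $d^2>0.2$.

If $\sigma\le2\sigma_*$, write $x^T(\beta^*-\beta)=\beta_k^*W$ with $W$ as in (B). Choose a constant $\kappa\in(0,1]$ with $\kappa\le(\beta_k^*)^2/(20\sigma_*^2)$. By Jensen's inequality, the second factor is at most
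$$Ee^{-\kappa W^2}\le(1-\delta_n)^\kappa\le1-\kappa\delta_n .$$

In both cases $d^2\ge\min(0.2,\,2\kappa\delta_n)$. This eventually exceeds $\epsilon_n^2$, because $\epsilon_n^2\prec\delta_n\le1$. ∎

**Example (the uncorrected condition does not suffice).** Take $P_n=n^2$, $r_n=\bar r_n=r=\lceil\ln n\rceil$, $\epsilon_n^2=n^{-1/2}$ and $V_\xi=I$. Let $x_2,\dots,x_{P_n}$ be independent standard normal variables, and put
$$x_1=-x_2+r^{-1/2}(x_3+\dots+x_{r+2}),\qquad x^T\beta^*=x_1+x_2 .$$
All conditions of the talk's Theorem 2 hold.

A combination of $r$ predictors other than $x_1$ omits at least one of $x_2,\dots,x_{r+2}$. Adding it to $x_1$ therefore gives a centred normal variable of variance at least $1/r$. So $x_1$ satisfies $(B_1)$ as printed, with $\delta_n=1-(1+2/r)^{-1/2}\succ\epsilon_n^2$.

However, the Lemma applies with $\xi_0=\{3,\dots,r+2\}$ and $\beta_j^\circ=r^{-1/2}$ on $\xi_0$. By (9), for every $\eta\in(0,1/100]$ we have $\pi[1\notin\xi\mid D_n]\ge e^{-5\eta N}$ with probability tending to one. The screening bound of the talk thus fails for every $c_1>0$.

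## 8. Variable Screening for Misspecified Models

Fix a finite set $\mathbf s$ of predictors, which may omit true ones. Let $D_n^{\mathbf s}$ be the first $n$ terms of an i.i.d. sequence of copies of $(x_{\mathbf s},y)$. In this section $f_\theta$ is the $N(x_{\mathbf s}^T\beta,\sigma^2)$ density.

Assume $E\|x_{\mathbf s}\|^2<\infty$, which is the talk's $(A_1')$. Assume also $Ey^2<\infty$, since otherwise every Kullback–Leibler divergence from $f^*$ to this family is infinite and there is no projection to estimate.

Put $Q(\beta)=E(y-x_{\mathbf s}^T\beta)^2\ge\sigma_*^2$. The divergence from $f^*$ to $f_\theta$ is $\frac12\{\ln(\sigma^2/\sigma_*^2)+Q(\beta)/\sigma^2-1\}$. Its minimizer $f_0$ has parameters $\beta_0\in\arg\min Q$ and $\sigma_0^2=Q(\beta_0)$. Let $\tilde{\mathbf s}$ be the support of $\beta_0$.

The prior has the conjugate form of Section 4, on subsets of $\mathbf s$. We need it to reach $f_0$:

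**(C)** For some fixed $\xi\supset\tilde{\mathbf s}$, almost surely $\ \ln\{1/\pi(\xi)\}+\ln(1+\|V_\xi\|)+\|V_\xi^{-1}\|\prec n$.

For a fixed prior, (C) says only that the size cap admits $\tilde{\mathbf s}$, which is implicit in the talk. It also allows the prior to depend on $n$ and on the design. The next result gives the talk's Theorems 4 and 5.

**Theorem 3.** *Under these assumptions:*

*(a) for every $\epsilon>0$, $\ \pi[d(f_0,f)>\epsilon\mid D_n^{\mathbf s}]\to0$ almost surely;*

*(b) if $Ex_{\mathbf s}x_{\mathbf s}^T$ is nonsingular, then $\pi[\tilde{\mathbf s}\subset\xi\mid D_n^{\mathbf s}]\to1$ almost surely.*

**Proof.** Since $Q(\beta)=\sigma_0^2+E\{x_{\mathbf s}^T(\beta-\beta_0)\}^2$, the divergence from $f_0$ to $f_\theta$ is
$$K(\theta)=\tfrac12\{\ln(\sigma^2/\sigma_0^2)+h-1\},\qquad h=Q(\beta)/\sigma^2 .$$
From $2K\ge h-1-\ln h\ge h/2-1$ we get $h\le4K+2$.

Let $Q_n$ be the sample version of $Q$. Almost surely, the sample second-moment matrix of $(x_{\mathbf s},y)$ converges to the population matrix and vanishes on its kernel. Hence $|Q_n-Q|\le\zeta_nQ$ everywhere, where $\zeta_n\to0$ almost surely. The likelihood ratio $L_0$ of $f_\theta$ to $f_0$ satisfies
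$$-\frac2n\ln L_0=\ln\frac{\sigma^2}{\sigma_0^2}+\frac{Q_n(\beta)}{\sigma^2}-\frac{Q_n(\beta_0)}{\sigma_0^2}.$$
Consequently, for all $\theta$,
$$\big|n^{-1}\ln L_0+K\big|\le\tfrac12\zeta_n(h+1)\le2\zeta_n(K+1).$$

Fix $\kappa>0$. The function $K$ is continuous and vanishes at $(\beta_0,\sigma_0)$. By (C), the prior density in model $\xi$ is at least $e^{-o(n)}$ on a neighbourhood of that point, so $\pi(K<\kappa/2)\ge e^{-o(n)}$. Bayes' formula now gives
$$\pi(K\ge\kappa\mid D_n^{\mathbf s})\le\frac{e^{-n\kappa+o(n)}}{e^{-n\kappa/2-o(n)}}\to0\quad\text{almost surely.}$$

Part (a) follows from the standard inequality $d(f_0,f_\theta)^2\le K(\theta)$.

For (b), let $\omega>0$ be the least eigenvalue of $Ex_{\mathbf s}x_{\mathbf s}^T$. If $\beta_k=0$ for some $k\in\tilde{\mathbf s}$, then minimizing over $\sigma$ gives
$$2K\ge\ln\{Q(\beta)/\sigma_0^2\}\ge\ln(1+\omega\beta_{0k}^2/\sigma_0^2)>0 .$$
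There are finitely many such $k$, so (b) follows. ∎

## 9. SaM Approach

The talk asserts consistency of the whole procedure without a formal statement, and it selects variables by false discovery rate rules that it does not specify. We prove consistency for the following version, which has explicit thresholds. We make no claim about those rules.

1. Partition the predictors into groups.
2. **Stage I.** In each group, keep the predictors whose posterior inclusion probability exceeds a fixed $q\in(0,1)$. Let $\tilde S$ be the set of all predictors kept.
3. **Stage II.** Use the prior of Section 4 on models $\xi\subset\tilde S$, with inclusion parameter $\lambda=r_n/p$, where $p=\max(|\tilde S|,r_n+1)$. Select the predictors whose posterior inclusion probability exceeds $1-e^{-N/10}$.

**Theorem 4.** *Assume the conditions of Theorem 1(b), with $\mathbf t$, $\beta^*_{\mathbf t}$ and $V_{\mathbf t}$ independent of $n$. Suppose that each true predictor*

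- *satisfies (B),*
- *lies in a fixed group meeting the conditions of Theorem 3(b), and*
- *belongs to the set $\tilde{\mathbf s}$ of that group.*

*Then the selected set equals $\mathbf t$ with probability tending to one.*

The last assumption is not automatic, since a true predictor can have coefficient zero in the regression on its own group.

**Proof.** Apply Theorem 3(b) to the finitely many groups that meet $\mathbf t$. It gives $\mathbf t\subset\tilde S$ with probability tending to one.

Both $\lambda$ and $1-\lambda$ are at least $1/P_n$, and $(1-\lambda)^{p-r_n}\ge e^{-r_n}$. So when $\mathbf t\subset\tilde S$, the Stage II prior weight of $\mathbf t$ is at least
$$\lambda^{|\mathbf t|}(1-\lambda)^p\ge P_n^{-|\mathbf t|-r_n}e^{-r_n}=e^{-o(N)}.$$

Apply the Lemma with $\xi_0=\mathbf t$, $\beta^\circ=\beta^*$ and $\eta=1/100$. Then (9) holds for the data-dependent Stage II weights, with probability tending to one. By its first inequality and the proof of Theorem 2, each true predictor is excluded with posterior probability at most $e^{-0.45N}$. By its second, each false predictor is excluded with posterior probability at least $\pi(\mathbf t\mid D_n)\ge e^{-N/20}$. The cutoff $e^{-N/10}$ lies between these two numbers. ∎

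## 10. Discussion

- The proof of the main theorem consists of inequality (3) and one lemma. Its tools are Gaussian integration and the inequalities of Markov and Hadamard. No general theorem on posterior convergence is used.
- The likelihood is maximized over all $\beta_\xi$ and all $\sigma>0$. This is why no truncation, covering or prior tail estimate is needed.
- Only the mean of $\det(I+G)$ has to be bounded. This is why second moments give the same exponential bound as sub-Gaussian tails.
- The bounds hold simultaneously for all model weights, so using the same data in both stages of SaM requires no separate argument.
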